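\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bph}{\bm{\phi}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Regret of Incremental Ensemble Gaussian Processes from One Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The incremental ensemble Gaussian process (IE-GP) predicts streaming data by Bayesian averaging over random feature models, one for each kernel in a dictionary. Lu, Karanikolas, and Giannakis bounded its static regret against the best kernel estimator in hindsight. Their proof combines a variational argument with the uniform approximation theorem of Rahimi and Recht, which rests on a covering argument. This paper obtains both ingredients from one elementary lower bound on a Gaussian integral. In parameter space the bound controls the online loss, and in input space it controls the largest random feature error. The resulting proof is self-contained, uses no divergences or nets, holds for all data sequences at once, and slightly improves the constants. Two examples delimit the result. The first shows that the guarantee depends on the scale of the inputs, and that the logarithmic rate is conditional. The second shows that the companion switching bound fails as originally stated, and a corrected version is supplied.
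\end{abstract}
\begin{IEEEkeywords}
Gaussian processes, online learning, regret analysis, random features, Laplace's method
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{G}{aussian} processes (GPs) turn a kernel into a prior over functions, so that each prediction comes with a measure of its uncertainty. Two obstacles arise when the data are streaming: exact inference becomes more costly with every sample, and the kernel must be chosen before the data are seen. The incremental ensemble (IE-) GP of Lu, Karanikolas, and Giannakis~\cite{LKG} addresses both. It replaces each kernel of a dictionary by a finite random feature (RF) model, and weighs the models by Bayes' rule.

The main guarantee for IE-GP is a static regret bound~\cite[Thm.~1]{LKG}, which assumes no generative model for the data. Proving it involves two comparisons. The online predictor must be compared with a fixed RF model, and that model with a function in the reproducing kernel Hilbert space (RKHS). So far, these have been handled by unrelated methods.

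The goal here is a simpler proof, based on the observation that both comparisons express one fact. A function with bounded curvature cannot have a narrow peak, so its value at any point is controlled by a Gaussian average of its exponential. For the log-likelihood, this average is the marginal likelihood that determines the online loss. For the RF error, it is an exponential moment of a sum of bounded independent variables.

\subsection{Related works}
The earlier work falls into four groups.

\vspace{0.1cm}
\noindent{\bf Regret of RF-based learners.}
The proof in~\cite{LKG} is the only one of this theorem known to the author. It passes from RF models to the RKHS as in Shen, Chen, and Giannakis~\cite{SCG}, by reusing the kernel expansion coefficients of the benchmark. That choice of comparator is kept here. Rokhlin and Gurtovaya~\cite{RG} need only a variance calculation for the corresponding step, but they bound the expected regret of a different algorithm on fixed data.

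\vspace{0.1cm}
\noindent{\bf Bayesian online learning.}
The comparison with a fixed parameter is due to Kakade and Ng~\cite{KN}. Their argument, followed in~\cite{LKG}, introduces an auxiliary Gaussian, evaluates a Kullback--Leibler divergence, and optimizes the auxiliary variance. Bounding the marginal likelihood directly, as in Laplace's method, is also standard; see, e.g., \cite[Sec.~3.1]{CFKN}. Lemma~1 below is the Kakade--Ng inequality written for a general smooth function and proved in this direct way. No novelty is claimed for it.

\vspace{0.1cm}
\noindent{\bf Uniform RF approximation.}
The probability in~\cite[Thm.~1]{LKG} is imported from Rahimi and Recht~\cite[Claim~1]{RR}. Their proof bounds a covering number, takes a union bound over a net, controls a random Lipschitz constant, and optimizes the radius of the net. Sutherland and Schneider~\cite{SuS} sharpened the constants by the same method. Sriperumbudur and Szab\'o~\cite{SrS} pointed out technical gaps in the Lipschitz step, and obtained optimal rates using symmetrization and Dudley's entropy bound. Averaged errors, unlike uniform ones, are known to admit dimension-free bounds~\cite[Sec.~2.3]{SuS}, and Remark~1 is of that kind.

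\vspace{0.1cm}
\noindent{\bf Suprema through mixtures.}
Replacing a maximum by an integral is the idea behind the method of mixtures~\cite{PKL} and behind PAC-Bayesian bounds for suprema~\cite{AC,Zh}. That deterministic regret inequalities yield tail bounds is the theme of~\cite{RS}; see also~\cite{CFKN}. Lemma~2 belongs to this line of thought. Its application to the uniform RF error appears to be new.

\subsection{Contributions}
\begin{itemize}
\item[\textbf{c1)}] The static regret theorem of~\cite{LKG} is proved by applying one Gaussian integral inequality twice. The whole proof is in Secs.~\ref{sec:p1}--\ref{sec:p3}. Its only probabilistic tools are Hoeffding's lemma and the inequalities of Jensen and Markov.
\item[\textbf{c2)}] The Rahimi--Recht bound is proved along the way instead of being cited. The proof needs no net, covers every accuracy level, and gives a smaller failure probability.
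\item[\textbf{c3)}] Separately from the proof, the roles of the input diameter and of the logarithmic rate are clarified. The switching bound~\cite[Thm.~2]{LKG} is refuted as stated, and is recovered for the exact posterior predictor of the switching model.
\end{itemize}

\noindent{\bf Notation.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. The symbol $\E_{\bz}$ averages over $\bz$ only. The quantities $n_{\rm RF}$ and $\sigma_{\theta^m}$ of~\cite{LKG} are shortened to $n$ and $s_m$.

\section{Preliminaries and background}
This section recalls the model and the algorithm of~\cite{LKG}.

\subsection{Random features}
The dictionary consists of $M$ kernels $\kappa^m(\bx,\bx')=s_m^2\bar\kappa^m(\bx-\bx')$ on $\R^d$, where $s_m>0$ and
\begin{equation}
\bar\kappa^m(\bu)=\E_{\bv\sim\pi^m}\cos(\bv^\top\bu) \label{eq:spec}
\end{equation}
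for a probability distribution $\pi^m$. Put $\sigma_m^2:=\E_{\bv\sim\pi^m}\|\bv\|^2$. Expert $m$ draws independent frequencies $\bv_1,\ldots,\bv_n$ from $\pi^m$, and forms
\[
\bph^m(\bx):=n^{-1/2}\big[\sin(\bv_j^\top\bx),\,\cos(\bv_j^\top\bx)\big]_{j=1}^n\in\R^{2n}.
\]
Then $\|\bph^m(\bx)\|=1$, and $\bph^m(\bx)^\top\bph^m(\bx')=(\bar\kappa^m+h^m)(\bx-\bx')$, where the RF error is
\begin{equation}
h^m(\bu):=\frac1n\sum_{j=1}^n\big[\cos(\bv_j^\top\bu)-\bar\kappa^m(\bu)\big]. \label{eq:h}
\end{equation}
Its summands will be handled by Hoeffding's lemma~\cite{Ho}: if a random variable $\xi$ takes values in $[-1,1]$, then
\begin{equation}
\E\, e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\R. \label{eq:hoef}
\end{equation}

\subsection{Incremental ensemble GPs}
Pairs $(\bx_t,y_t)$ arrive one at a time, with inputs in a set $\mathcal X\subset\R^d$ whose diameter is at most $D>0$. Given a likelihood $p(y|z)$, let $\cL(z;y):=-\log p(y|z)$. Expert $m$ models $z$ as $\bph^m(\bx)^\top\bth$ with prior $\bth\sim\mathcal N(\mathbf 0,s_m^2\bI_{2n})$. Its marginal likelihood after $t$ slots is
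\[
Z_t^m:=\E_{\bth}\exp\Big(-\sum_{\tau=1}^t\cL\big(\bph^m(\bx_\tau)^\top\bth;y_\tau\big)\Big),\quad Z_0^m=1 .
\]
IE-GP starts from equal weights, and updates the weights and the experts by Bayes' rule. As in the analysis of~\cite{LKG}, these updates are taken to be exact. At slot $t$, expert $m$ thus has weight proportional to $Z_{t-1}^m$, and assigns density $Z_t^m/Z_{t-1}^m$ to $y_t$. The ensemble loss is $\ell_{t|t-1}=-\log(\sum_mZ_t^m/\sum_mZ_{t-1}^m)$. It telescopes, giving for every $m$
\begin{equation}
\sum_{t=1}^T\ell_{t|t-1}=-\log\Big(\frac1M\sum_{m'}Z_T^{m'}\Big)\le\log M-\log Z_T^m. \label{eq:tele}
\end{equation}

\section{Regret analysis}
The benchmark for kernel $m$ is the regularized estimator in its RKHS $\mathcal H^m$,
\begin{equation}
\hat f^m:=\underset{f\in\mathcal H^m}{\arg\min}\ \sum_{t=1}^T\cL(f(\bx_t);y_t)+\frac12\|f\|_{\mathcal H^m}^2 . \label{eq:bench}
\end{equation}
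By the representer theorem, $\hat f^m=\sum_{\tau=1}^Ta_\tau^m\bar\kappa^m(\cdot-\bx_\tau)$. The constant $C$ of~\cite{LKG} is $C:=\max_m\sum_\tau|a_\tau^m|$. Define
\[
\mathcal R^m(T):=\sum_{t=1}^T\ell_{t|t-1}-\sum_{t=1}^T\cL(\hat f^m(\bx_t);y_t).
\]
The static regret is $\mathcal R^{m^*}(T)$, where $m^*$ has the smallest optimal value in~\eqref{eq:bench}. The assumptions are those of~\cite{LKG}.
\begin{itemize}
\item[{\bf (as1)}] Each $\cL(\cdot\,;y)$ has a continuous second derivative, and $|\cL''|\le c$.
\item[{\bf (as2)}] Each $\cL(\cdot\,;y)$ is convex, and $|\cL'|\le L$.
\item[{\bf (as3)}] Each $\bar\kappa^m$ is a standardized shift-invariant kernel, as in~\eqref{eq:spec}.
\end{itemize}
The analysis rests on the following inequality.

\vspace{0.15cm}
\noindent{\bf Lemma 1.} \textit{Let $G:\R^N\to\R$ be twice continuously differentiable, with $\nabla^2G\preceq\bH$ everywhere for a fixed $\bH\succeq\mathbf 0$. If $\bz\sim\mathcal N(\mathbf 0,s^2\bI_N)$, then for every $\bu\in\R^N$}
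\begin{equation}
-\log\E_{\bz}e^{-G(\bz)}\le G(\bu)+\frac{\|\bu\|^2}{2s^2}+\frac N2\log\Big(1+\frac{s^2\tr\bH}{N}\Big). \label{eq:L1}
\end{equation}
\noindent{\bf Proof:} See Sec.~\ref{sec:p1}.

\vspace{0.15cm}
Lemma~1 does not require convexity. It therefore applies to the oscillating function $h^m$, with the following result.

\vspace{0.15cm}
\noindent{\bf Lemma 2.} \textit{Under (as3), for every $m$ and $\epsilon>0$,}
\begin{equation}
\Pr\Big(\max_{\|\bu\|\le D}|h^m(\bu)|>\epsilon\Big)\le\frac{49\,\sigma_m^2D^2}{\epsilon}\exp\Big(-\frac{n\epsilon^2}{4d}\Big). \label{eq:L2}
\end{equation}
\noindent{\bf Proof:} See Sec.~\ref{sec:p2}.

\vspace{0.15cm}
A second application of Lemma~1, now to the cumulative loss, gives the regret bound.

\vspace{0.15cm}
\noindent{\bf Theorem 1.} \textit{Assume (as1)--(as3), fix $m$ and $\epsilon>0$, and let}
\begin{equation}
\delta_m:=2^8\Big(\frac{\sigma_mD}{\epsilon}\Big)^2\exp\Big(-\frac{n\epsilon^2}{4d+8}\Big). \label{eq:delta}
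\end{equation}
\textit{With probability at least $1-\delta_m$ over the frequencies, it holds for all $T$ and all data with inputs in $\mathcal X$ that}
\begin{equation}
\mathcal R^m(T)\le\frac{C^2}{2s_m^2}+n\log\Big(1+\frac{Tcs_m^2}{2n}\Big)+\log M+\epsilon LTC. \label{eq:main}
\end{equation}
\textit{Taking $m=m^*$ bounds the static regret. For $\epsilon=\mathcal O(\log T/T)$, with the other quantities fixed, the right side is $\mathcal O(\log T)$.}

\vspace{0.1cm}
\noindent{\bf Proof:} See Sec.~\ref{sec:p3}.

\vspace{0.15cm}
This is~\cite[Thm.~1]{LKG}, with $C^2$ in place of $(1+\epsilon)C^2$. The event in the theorem does not depend on the data, so an adversary may choose the data after seeing the frequencies. If $m^*$ then becomes random, one intersects the $M$ events. The claims in the next two remarks are verified in Sec.~\ref{sec:p4}, and are not needed for Theorem~1.

\vspace{0.1cm}
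\noindent{\bf Remark 1.} The probability printed in~\cite{LKG} is that of Theorem~1 with $D=1$. The diameter appears in~\cite[Claim~1]{RR}, from which that probability is taken, and it cannot be dropped for all $\epsilon$. For data fixed in advance, however, \eqref{eq:main} holds with probability at least $1-2e^{-n\epsilon^2/2}$ for arbitrary inputs. This gives the printed probability with no restriction on the diameter whenever $\epsilon\le8\sqrt2\,\sigma_m$.

\vspace{0.1cm}
\noindent{\bf Remark 2.} Here, as in~\cite{LKG}, the logarithmic rate comes from substituting $\epsilon$ into the bound, and it holds on the corresponding event. For fixed $n$, the guarantee $1-\delta_m$ becomes vacuous as $\epsilon\to0$. No proof can make the rate unconditional: for every $n$, there are data with bounded $C$ on which the regret is almost surely linear in $T$.

\section{Switching regret analysis}
The switching model of~\cite{LKG} generates $y_t$ from expert $i_t$, where $i_1,i_2,\ldots$ is a hidden Markov chain. Let $M\ge2$ and $1\le S<T/2$. The chain starts uniformly, and moves with probability $S/T$ to a uniformly chosen other state. Given a path $i_1,\ldots,i_T$, the benchmark $\hat f^m$ solves~\eqref{eq:bench} on the slots with $i_t=m$. Let $C'$ be the resulting value of $C$. The regret against the path is the online loss minus $\sum_t\cL(\hat f^{i_t}(\bx_t);y_t)$.

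\vspace{0.15cm}
\noindent{\bf Corollary 1.} \textit{Assume (as1)--(as3). With probability at least $1-\sum_m\delta_m$, the exact posterior predictor of the switching model has regret at most}
\begin{align}
&\log M+S\log\frac{e(M-1)T}{S}+\sum_{m=1}^M\frac{C'^2}{2s_m^2}\nonumber\\
&\qquad+nM\log\Big(1+\frac{Tc\max_ms_m^2}{2nM}\Big)+\epsilon LTC' \label{eq:sw}
\end{align}
\textit{against every path with at most $S$ switches.}

\vspace{0.1cm}
\noindent{\bf Proof:} See Sec.~\ref{sec:p5}.

\vspace{0.15cm}
\noindent{\bf Remark 3.} The exact predictor averages over all paths. It differs from the efficient switching (S) IE-GP of~\cite{LKG}, in which every expert is updated at every slot. Theorem~2 of~\cite{LKG} asserts~\eqref{eq:sw} for SIE-GP, with $(1+\epsilon)C'^2$ for $C'^2$, without the factor $M-1$, and with failure probability $\max_m\delta_m$ at $D=1$. That assertion is false, as shown in Sec.~\ref{sec:p6}.

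\section{Conclusions}
The static regret bound of IE-GP follows from one Gaussian integral inequality, applied in parameter space and in input space. This replaces both the variational argument and the covering argument, with no loss in the constants or in uniformity over the data. The same proof handles switching benchmarks for the exact posterior predictor, whereas SIE-GP can incur linear regret against them.

\section{Proofs}
\subsection{Proof of Lemma 1}\label{sec:p1}
Let $F(\bz):=G(\bz)+\|\bz\|^2/(2s^2)$, $\bg:=\nabla F(\bu)$, and $\bA:=\bH+s^{-2}\bI$. Taylor's theorem gives $F(\bu+\bz)\le F(\bu)+\bg^\top\bz+\frac12\bz^\top\bA\bz$. Hence
\begin{align*}
\E_{\bz}e^{-G(\bz)}&=(2\pi s^2)^{-N/2}\int e^{-F(\bu+\bz)}\,d\bz\\
&\ge e^{-F(\bu)}\,e^{\bg^\top\bA^{-1}\bg/2}\,\det(\bI+s^2\bH)^{-1/2}.
\end{align*}
The middle factor is at least $1$. The arithmetic--geometric mean inequality, applied to the eigenvalues, gives $\det(\bI+s^2\bH)\le(1+s^2\tr\bH/N)^N$. Taking logarithms proves~\eqref{eq:L1}. \hfill$\square$

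\subsection{Proof of Lemma 2}\label{sec:p2}
Drop the index $m$, and assume $\sigma<\infty$, since otherwise there is nothing to prove. Differentiating~\eqref{eq:spec} and~\eqref{eq:h} twice shows that
\[
\pm\nabla^2h\preceq\bQ:=\frac1n\sum_{j=1}^n\big(\bv_j\bv_j^\top+\E\,\bv\bv^\top\big).
\]
With $\bz\sim\mathcal N(\mathbf 0,D^2\bI_d)$ independent of the frequencies, set
\[
r:=\frac{n\epsilon^2}{d},\qquad q:=\frac{D^2\tr\bQ}{\epsilon},\qquad B:=\E_{\bz}e^{n\epsilon|h(\bz)|}.
\]
The lemma will follow from Markov's inequality for $qB^{1/d}$.

\vspace{0.1cm}
\noindent\textit{A large error makes $qB^{1/d}$ large.} Suppose that $|h(\bu)|>\epsilon$ for some $\|\bu\|\le D$. Since $h(\mathbf 0)=0$ and $\nabla h(\mathbf 0)=\mathbf 0$, Taylor's theorem gives $\epsilon<\frac12D^2\tr\bQ$, that is, $q>2$. Thus $1+rq\le q^2(1+r/2)\le q^2e^{r/2}$.

Apply Lemma~1 with $s=D$, $\bH=n\epsilon\bQ$, and $G=\pm n\epsilon h$, where the sign is chosen so that $G(\bu)<-n\epsilon^2=-dr$. After division by $d$, it gives
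\[
-\frac{\log B}{d}\le-r+\frac1{2d}+\frac12\log(1+rq)\le-\frac{3r}{4}+\frac12+\log q .
\]
Therefore $qB^{1/d}\ge e^{3r/4-1/2}$.

\vspace{0.1cm}
\noindent\textit{The mean of $qB^{1/d}$ is small.} For fixed $\bz$, the quantity $nh(\bz)$ is a sum of $n$ independent centered cosines. Condition on $\bv_j$, bound the $j$th summand by $2$ in absolute value, and apply~\eqref{eq:hoef} with $\lambda=\pm\epsilon$ to the others. As $e^{|x|}\le e^x+e^{-x}$ and $2\epsilon-\epsilon^2/2\le2$, averaging over $\bz$ yields
\[
\E[B\,|\,\bv_j]\le2e^{2\epsilon+(n-1)\epsilon^2/2}\le2e^{2+dr/2}.
\]
By Jensen's inequality, $\E[B^{1/d}|\bv_j]\le2e^{2+r/2}$. Now $q=\frac{D^2}{n\epsilon}\sum_j(\|\bv_j\|^2+\sigma^2)$, and its $j$th term depends on $\bv_j$ alone. Conditioning term by term gives
\[
\E[qB^{1/d}]\le2e^{2+r/2}\,\E q=4e^{2+r/2}\sigma^2D^2/\epsilon .
\]
By Markov's inequality, the probability in~\eqref{eq:L2} is at most $4e^{5/2}e^{-r/4}\sigma^2D^2/\epsilon$, and $4e^{5/2}<49$. \hfill$\square$

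\subsection{Proof of Theorem 1}\label{sec:p3}
Drop the index $m$ again, and let $\bth_*:=\sum_\tau a_\tau\bph(\bx_\tau)$. Then $\|\bth_*\|\le C$ by the triangle inequality, and
\[
\bph(\bx_t)^\top\bth_*-\hat f(\bx_t)=\sum_\tau a_\tau h(\bx_t-\bx_\tau).
\]
By (as1), the function $G(\bth):=\sum_t\cL(\bph(\bx_t)^\top\bth;y_t)$ satisfies $\nabla^2G\preceq c\sum_t\bph(\bx_t)\bph(\bx_t)^\top$, and this matrix has trace $cT$. Apply Lemma~1 with $N=2n$ and $\bu=\bth_*$, and bound $G(\bth_*)$ using $|\cL'|\le L$. The result is
\begin{align}
&-\log Z_T-\sum_t\cL(\hat f(\bx_t);y_t)\label{eq:det}\\
&\quad\le\frac{C^2}{2s^2}+n\log\Big(1+\frac{Tcs^2}{2n}\Big)+L\sum_{t,\tau}|a_\tau|\,|h(\bx_t-\bx_\tau)|.\nonumber
\end{align}
On the event $\max_{\|\bu\|\le D}|h(\bu)|\le\epsilon$, the last term is at most $\epsilon LTC$, and~\eqref{eq:tele} gives~\eqref{eq:main}. If $\epsilon\ge2$, this event is certain because $|h|\le2$. If $\epsilon<2$, then $49/\epsilon\le2^8/\epsilon^2$, so by Lemma~2 the event fails with probability at most $\delta_m$. \hfill$\square$

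\subsection{Proof of Remarks 1 and 2}\label{sec:p4}
\noindent\textit{Fixed data.} The last term of~\eqref{eq:det} is at most $LTC\,W$, where $W$ is a convex combination of the values $|h(\bx_t-\bx_\tau)|$ with nonrandom weights. Convexity of the exponential and~\eqref{eq:hoef} give $\E e^{n\epsilon W}\le2e^{n\epsilon^2/2}$. Hence $\Pr(W>\epsilon)\le2e^{-n\epsilon^2/2}$. This is at most~\eqref{eq:delta} with $D=1$ when $\epsilon\le8\sqrt2\,\sigma_m$.

\vspace{0.1cm}
\noindent\textit{Linear regret.} Take $M=d=s_1=1$, $\bar\kappa(u)=e^{-u^2/2}$, and $\cL(z;y)=\log(\pi\cosh(y-z))$, for which $c=L=1$. Fix $J=2n+1$ distinct inputs $x_1,\ldots,x_J\in[0,1]$. The vectors $[\bph(x_i)^\top\bth]_{i=1}^J$, $\bth\in\R^{2n}$, form a random proper subspace $V$ of $\R^J$. Since $V$ has Lebesgue measure zero, Fubini's theorem provides a fixed $\mathbf y\in\R^J$ that almost surely lies outside $V$. Thus, almost surely,
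\[
\gamma:=\min_{\mathbf b\in V}\frac1J\sum_{i=1}^J\log\cosh(y_i-b_i)>0 .
\]
Present the pairs $(x_i,y_i)$ cyclically, with $T$ a multiple of $J$. Every $\bth$ has loss at least $T(\log\pi+\gamma)$, and by the equality in~\eqref{eq:tele}, so does IE-GP.

The Gaussian Gram matrix is invertible, so some $f_0\in\mathcal H$ interpolates the $J$ pairs. Comparing with $f_0$ in~\eqref{eq:bench} shows that $\hat f$ has loss at most $T\log\pi+\frac12\|f_0\|_{\mathcal H}^2$, and that $\|\hat f\|_{\mathcal H}\le\|f_0\|_{\mathcal H}$. As $\hat f$ lies in the span of $J$ fixed independent functions, $C$ is at most some $C_0>0$ independent of $T$, with repeated inputs sharing their coefficient equally. The regret is at least $\gamma T-\frac12\|f_0\|_{\mathcal H}^2$, which proves Remark~2.

\vspace{0.1cm}
\noindent\textit{Need for the diameter.} In this example, choose $\epsilon>0$ with $\Pr(\gamma>2\epsilon C_0)>1/2$. For a sufficiently large fixed $T$, inequality~\eqref{eq:main} then fails with probability above $1/2$, even with $(1+\epsilon)C^2$ in place of $C^2$. Now multiply the inputs and the kernel's length scale by $\lambda$. The joint law of all losses is unchanged, and so is $C$, while $\sigma$ becomes $\sigma/\lambda$. With $D$ omitted, \eqref{eq:delta} would tend to zero as $\lambda\to\infty$, a contradiction. \hfill$\square$

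\subsection{Proof of Corollary 1}\label{sec:p5}
Since $S<T/2$ and $(1-S/T)^{T-S}\ge e^{-S}$, a path with at most $S$ switches has prior probability at least
\[
\frac1M\Big(\frac{S}{(M-1)T}\Big)^S\Big(1-\frac ST\Big)^{T-S}\ge\frac1M\Big(\frac{S}{e(M-1)T}\Big)^S .
\]
The cumulative loss of the exact predictor is the negative logarithm of the marginal likelihood. The latter is at least the prior probability of the path times the product of the experts' marginal likelihoods, each taken on its own $T_m$ slots. On the intersection of the $M$ events from Sec.~\ref{sec:p3}, apply~\eqref{eq:det} to each factor. Summing over $m$, and using $\sum_mT_m=T$ with concavity of the logarithm, gives~\eqref{eq:sw}. \hfill$\square$

\subsection{Proof of Remark 3}\label{sec:p6}
Take $d=1$, two Gaussian kernels with $s_1=s_2=1$, and $\cL(z;y)=\log(1+e^{-yz})$. Let $T\ge8$ be even, let every input be $0$, and let $y_t$ equal $1$ on the first half of the slots and $-1$ on the second. The two experts of SIE-GP see the same features and labels, so their predictions coincide. Whatever the weights, the cumulative loss is
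\[
-\log\E_{z\sim\mathcal N(0,1)}(2+e^z+e^{-z})^{-T/2}\ge T\log2 .
\]
Consider the path that switches once, at the midpoint. Its benchmarks are $a\bar\kappa^1$ and $-a\bar\kappa^2$, where $a(1+e^a)=T/2$. Hence $1\le C'=a\le\log T$, and their total loss is at most $T\log(1+e^{-1})$. The regret therefore exceeds $T/3$ for every draw of the frequencies. With $S=1$, $\epsilon=T^{-1/4}$, and $n=\lceil T^{3/4}\rceil$, however, \cite[Thm.~2]{LKG} would bound it by $\mathcal O(T^{3/4}\log T)$ with probability tending to one. \hfill$\square$

The step that fails is in the proof of~\cite[Lemma~3]{LKG}, which equates the experts' online losses along a path with the negative log marginal likelihood given that path. That identity requires each expert to condition only on its own slots.

\end{document}
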